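\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\def\bbC{\mathbb{C}}\def\bbO{\mathbb{O}}\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}\def\bbP{\mathbb{P}}
\def\cE{{\cal E}}\def\cR{{\cal R}}\def\cX{{\cal X}}\def\cY{{\cal Y}}
\def\T{{\rm T}}\def\F{{\rm F}}\def\UI{{\rm ui}}\def\wtd{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccot}{arccot}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The Least Possible Variation of\\ Orthonormal Basis Matrices of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No rule selects an orthonormal basis matrix $X$ continuously for all $k$-dimensional
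subspaces of $\bbR^n$, $0<k<n$. Teng and Li bounded the variation of $X$ under the rule
$X^{\T}D\succeq0$, with a factor that can be arbitrarily large. We compare this rule with
all others. For a Gaussian $D$, drawn once and independently of the subspaces, we bound
the expected variation in every unitarily invariant norm by the canonical angles alone.
For $n\ge3k$ we prove lower bounds for all measurable rules, randomized or not, and they
show that the Gaussian rule is optimal up to absolute constants in three senses.
Over subspaces at gap at most $\epsilon$, the least worst-case expected variation, in every
unitarily invariant norm, is of the order of the norm of $\diag(\min\{1,\epsilon\sqrt{k/j}\})$.
In the spectral and Frobenius norms, the rule is optimal at every vector of canonical angles.
In every Schatten and Ky Fan norm, it has the best Lipschitz constant in expectation.
Over the complex field we also prove an exact statement. We extend the quantity
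$\sigma_k(X^*D)$ to a smoothness margin for arbitrary rules, and show that, at a uniformly
random subspace, the rule $X^*D\succeq0$ with $D^*D=I$ has the stochastically largest margin.
\end{abstract}

\medskip
{\small
{\bf Key words.} Orthonormal basis matrix, canonical angle, unitarily invariant norm,
polar decomposition, Gaussian matrix, Grassmann manifold.

\medskip
{\bf Mathematics subject classifications.} 15A45, 15A60, 60B20, 65F35
}

\section{Introduction}
In several recent methods for optimization over the Stiefel manifold
$$
\bbO^{n\times k}=\{X\in\bbR^{n\times k}:X^{\T}X=I_k\},
$$
each step produces a subspace $\cX$, and an orthonormal basis matrix $X$ of $\cX$ is then
singled out by the condition
\begin{equation}\label{eq:rule}
X^{\T}D\succeq0.
\end{equation}
The matrix $D\in\bbR^{n\times k}$ may come from the objective function \cite{luli,wazl}.
It may also be a reference introduced only to remove the freedom in $X$, as in the accelerated
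self-consistent-field iteration of \cite{luwb}. Teng and Li \cite{teli} call $D$ a decider.
Using perturbation theory for polar factors \cite{li95}, they proved that if
$X^{\T}D\succ0$ and $\wtd X^{\T}D\succ0$, then
\begin{equation}\label{eq:TL}
\|X-\wtd X\|_{\UI}\le\sqrt2\left(1+\frac{2\|D\|_2}{\sigma_k(X^{\T}D)+\sigma_k(\wtd X^{\T}D)}\right)
\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}
\end{equation}
in every unitarily invariant norm. They also treated the rank-deficient case.

The factor in \eqref{eq:TL} is unbounded, and for a Gaussian $D$ it is typically of order
$\sqrt{nk}$. Some failure is unavoidable. Turning one basis vector through the angle $\pi$,
in a direction orthogonal to $\cX$, gives a closed loop of subspaces that reverses orientation,
so every rule for selecting a basis is discontinuous. This leaves the following question.
\begin{equation}\label{eq:Q}
\framebox{\parbox{12.5cm}{How small can the variation of $X$ be made if any rule for
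selecting a basis is allowed, and does any rule do better than \eqref{eq:rule}?}}
\end{equation}

We give two answers. The first concerns a Gaussian decider drawn once, independently of the
subspaces. If the sines of the canonical angles are at most $\epsilon$, we prove
\begin{equation}\label{eq:profile}
\bbE\|X-\wtd X\|_{\UI}\le C\,\big\|\diag\big(\min\{1,\epsilon\sqrt{k/j}\}\big)_{j=1}^k\big\|_{\UI}
\end{equation}
in every unitarily invariant norm, with an absolute constant $C$. For $n\ge3k$, no measurable
rule improves on \eqref{eq:profile} by more than an absolute factor, for any $\epsilon$ or any
norm. Our bounds apply to arbitrary canonical angles. For $n\ge3k$ they also determine the order
of the best constant $\eta$ in $\bbE\|X-\wtd X\|\le\eta\|\sin\Theta\|$ for all Schatten and
Ky Fan norms. For the three norms tested in \cite{teli}, the orders are
\begin{center}
\begin{tabular}{ccc}
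spectral & Frobenius & trace\\ \hline
$\sqrt k$ & $\sqrt{\log(ek)}$ & $\log(ek)$
\end{tabular}
\end{center}
and the Gaussian decider attains all of them.

The second answer concerns a fixed decider, holds over $\bbC$, and involves no unspecified constant.
We attach to every rule a margin, which measures how far a subspace is from the places where the
selected basis jumps or rotates quickly. For a uniformly random subspace, the margin is at least
$t$ with probability at most $(\cos t)^{2k(n-k)}$. The rule $X^*D\succeq0$ with $D^*D=I_k$
attains this bound for every $t$.

Topological obstructions to continuous normalization are well known; Dym, Lawrence and
Siegel \cite{dyls} study them for general group actions. For $k=1$, a Gaussian decider is the
random hyperplane rounding of \cite{gowi}, which is closely related to the averaging used to lift
line fields of bounded variation \cite{igla}. Lipschitz continuity in expectation under shared
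randomness is studied for graph algorithms in \cite{kuyo}. That topology forces the energy of a
frame to diverge logarithmically is known for Bloch frames \cite{mppt}, where the rank and the
base dimension are fixed. Comparing a rule with its ill-posed set at a random input goes back to
Demmel \cite{demm}. Question \eqref{eq:Q} requires something these works do not provide:
control of all singular values of $X-\wtd X$, uniformly in $k$ and over all rules.

{\bf Notation.}
$\cR(B)$ is the column space of $B$, and $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ are its singular values.
A unitarily invariant norm $\|\cdot\|_{\UI}$ is given by a symmetric gauge function on $\bbR^k$.
Examples are the spectral, Frobenius and trace norms $\|\cdot\|_2$, $\|\cdot\|_{\F}$, $\|\cdot\|_{\tr}$,
the Schatten norms $\|\cdot\|_{S_p}$, and the Ky Fan norms $\|B\|_{(r)}=\sum_{j\le r}\sigma_j(B)$.
A matrix norm of a vector means the norm of the corresponding diagonal matrix, and $|v|$ is the
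Euclidean length. A Gaussian matrix has independent $N(0,1)$ entries.
The letters $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Preliminaries}

\subsection{Canonical angles}
Let $\theta_1\ge\cdots\ge\theta_k$ be the canonical angles between $\cX$ and $\wtd\cX$, and put
$\Theta=\diag(\theta_j)$ and $s_j=\sin\theta_j$. The gap between the subspaces is $s_1$.
Our bounds use the nonincreasing vectors
\begin{equation}\label{eq:psi}
\tau_j=\Big(\frac1j\sum_{i=j}^ks_i^2\Big)^{1/2},\qquad\psi_j=\min\{1,\tau_j\}\qquad(1\le j\le k),
\end{equation}
and the vector $\chi\in\bbR^k$ that restarts $s$ at every power of two:
\begin{equation}\label{eq:chi}
\chi=(s_1;\ s_1,s_2;\ s_1,s_2,s_3,s_4;\ \ldots),\qquad
\chi_i=s_{i-2^l+1}\ \mbox{ for }\ 2^l\le i<2^{l+1}.
\end{equation}
Since $s_i\le\psi_{\lceil i/2\rceil}$ and $s_i\le\chi_i$, we have
\begin{equation}\label{eq:compare}
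\|s\|_{\UI}\le2\|\psi\|_{\UI},\qquad\|s\|_{\UI}\le\|\chi\|_{\UI}\le\log_2(2k)\|s\|_{\UI}.
\end{equation}
We use Fan's dominance theorem \cite[Theorem IV.2.2]{bhat}: an inequality between two matrices that
holds in all Ky Fan norms holds in every unitarily invariant norm.

\begin{lemma}\label{lm:hardy}
For $1\le r\le k$,
$$
\|\psi\|_{(r)}\le\min\{r,\|\tau\|_{(r)}\}\le2\|s\|_{(r)}+2r\psi_r.
$$
\end{lemma}
\begin{proof}
For $j\le r$ we have $\tau_j\le(j^{-1}\sum_{j\le i<r}s_i^2)^{1/2}+\sqrt{r/j}\,\tau_r$.
The second terms sum to at most $2r\tau_r$. The sum of the first terms is sublinear in $s$,
and it is at most $\sum_{j\le q}\sqrt{q/j}\le2q$ for the vector with $q<r$ leading ones and
zeros elsewhere. Since $(s_1,\ldots,s_{r-1})$ is a nonnegative combination of such vectors,
$\|\tau\|_{(r)}\le2\|s\|_{(r)}+2r\tau_r$. Now take the minimum with $r$.
\end{proof}

\subsection{Gaussian matrices}
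\begin{lemma}\label{lm:gauss}
Let $G$ be Gaussian and $u>0$.
\begin{enumerate}[{\rm(a)}]
\item If $G$ has at most $m$ columns and $A$ is fixed, then
$\|AG\|_2\le\|A\|_{\F}+(1+u)\sqrt m\,\|A\|_2$ except with probability $e^{-mu^2/2}$.
\item If $G$ is $m\times m'$ and $p=m-m'+1\ge1$, then
$\bbP\{\sigma_{\min}(G)\le up/\sqrt m\}\le(eu)^p$.
\item If $G$ is $k\times k$ and $U$ is Haar distributed on $\bbO^{k\times k}$, then
$\bbE N(\sqrt k\,U)\le\sqrt3\,\bbE N(G)$ for every seminorm $N$.
\end{enumerate}
\end{lemma}
Part (a) follows from \cite[Propositions 10.1 and 10.3]{hamt}. Part (b) follows from
\cite[Proposition A.3]{hamt}, or from the $\chi^2$ density when $m'=1$.
Part (c) is a known comparison principle \cite{trop}. To see it, write $G=UP$ with
$P=(G^{\T}G)^{1/2}$ independent of $U$. Then $\bbE P=\gamma I$, and H\"older's inequality with
$\bbE\tr P^2=k^2$ and $\bbE\tr P^4\le3k^3$ gives $\gamma\ge\sqrt{k/3}$. Now apply Jensen's inequality.

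\subsection{Polar decomposition}
Let $f$ be smooth and $A$ symmetric. In an eigenbasis of $A$, the derivative of $f(A)$ is the entrywise
product of $\dot A$ with the divided differences of $f$ at the eigenvalues
\cite[Theorem V.3.3]{bhat}. Take $f$ odd, $G=U\Lambda V^{\T}$ an SVD with
$\Lambda=\diag(\lambda_i)$, and $A=\left[\begin{smallmatrix}0&G\\G^{\T}&0\end{smallmatrix}\right]$.
For $Q_f(G)=Uf(\Lambda)V^{\T}$ and $E=U^{\T}\dot GV$, this gives
\begin{equation}\label{eq:DK}
(U^{\T}\dot Q_fV)_{ij}=\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}\,\frac{E_{ij}+E_{ji}}2
+\frac{f(\lambda_i)+f(\lambda_j)}{\lambda_i+\lambda_j}\,\frac{E_{ij}-E_{ji}}2,
\end{equation}
where the first quotient is $f'(\lambda_i)$ if $\lambda_i=\lambda_j$.
We write $Q(G)=UV^{\T}$ for the orthogonal polar factor. If $X_0$ is an orthonormal basis matrix
of $\cX$ and $X_0^{\T}D$ is nonsingular, then \eqref{eq:rule} selects $X=X_0Q(X_0^{\T}D)$.

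\section{Main results}
A {\em normalization\/} assigns to each $k$-dimensional subspace $\cX$ a matrix
$b(\cX)\in\bbO^{n\times k}$ with $\cR(b(\cX))=\cX$. It may depend on a random seed, which is drawn once and
independently of the subspaces. We assume only that $b$ is jointly measurable in the subspace and the seed.
For $\theta\in[0,\pi/2]^k$, take $\cX$ and $\wtd\cX$ with canonical angles $\theta$ and put
$$
\Delta_{\UI}(\theta)=\bbE\|b(O\cX)-b(O\wtd\cX)\|_{\UI}.
$$
The expectation is over the seed and a Haar distributed $O\in\bbO^{n\times n}$.
It does not depend on the pair chosen or on the order of the angles.
Some fixed pair with angles $\theta$ has expected variation, over the seed alone, at least
$\Delta_{\UI}(\theta)$.

\begin{theorem}\label{thm:main}
Let $\psi$ and $\chi$ be given by \eqref{eq:psi} and \eqref{eq:chi}.
\begin{enumerate}[{\rm(a)}]
\item Let $D\in\bbR^{n\times k}$ be Gaussian. For any fixed $k$-dimensional subspaces $\cX$ and $\wtd\cX$,
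the basis matrices selected by \eqref{eq:rule} satisfy, in every unitarily invariant norm,
\begin{equation}\label{eq:upper}
\bbE\|X-\wtd X\|_{\UI}\le C\big(\|\psi\|_{\UI}+\|\chi\|_{\UI}\big).
\end{equation}
\item Let $n\ge3k$. For every normalization, every $\theta$, and every unitarily invariant norm,
\begin{equation}\label{eq:lower}
\Delta_{\UI}(\theta)\ge c\,\|\psi\|_{\UI}.
\end{equation}
\item Let $n\ge3k$. For every normalization and every $\theta$, with $\delta=\|s\|_{\F}$,
\begin{equation}\label{eq:lowerF}
\Delta_{\F}(\theta)\ge c\,\Big(\sum_{j=1}^k\min\{1,\delta^2/j\}\Big)^{1/2}.
\end{equation}
\end{enumerate}
\end{theorem}

For the second theorem, let $b$ be a deterministic normalization of subspaces of $\bbC^n$,
and let $\Omega$ be the largest open set on which it is smooth. Along a curve in $\Omega$, the
matrix $X=b(\cX)$ has velocity
$$
\dot X=H+XK(H),\qquad X^*H=0,\quad K(H)^*=-K(H).
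$$
Here $H$ is the motion of the subspace and $K(H)$ is the rotation added by the rule.
Define the {\em rotation rate\/} and the {\em margin\/} by
\begin{equation}\label{eq:margin}
\beta(\cX)=\max_{H\ne0}\frac{\|K(H)\|_{\tr}}{\|H\|_{\tr}},\qquad
\varrho(\cX)=\inf_{\cY}\big\{\theta_1(\cX,\cY)+\arccot\beta(\cY)\big\},
\end{equation}
with $\beta=\infty$ outside $\Omega$ and $\arccot\infty=0$.

\begin{theorem}\label{thm:exact}
Let $0<k<n$, and let $\cX$ be a uniformly random $k$-dimensional subspace of $\bbC^n$.
For every deterministic normalization and every $0<t<\pi/2$,
\begin{equation}\label{eq:exact}
\bbP\{\varrho(\cX)\ge t\}\le(\cos t)^{2k(n-k)}.
\end{equation}
For the rule $X^*D\succeq0$ with $D^*D=I_k$, we have $\sin\varrho(\cX)=\sigma_k(X^*D)$,
and equality holds in \eqref{eq:exact} for every $t$.
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item The bound \eqref{eq:upper} contains neither $n$ nor a condition number.
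By \eqref{eq:compare}, it is never more than $C\log(ek)$ times the bound \eqref{eq:lower}.
Section~\ref{sec:ex} gives the cases in which we match it up to an absolute constant.
\item The subspaces in \eqref{eq:upper} must not depend on $D$. The bound concerns a decider used as a
reference, and does not apply to a matrix $D$ that is part of an objective function.
\item The margin extends the quantity that controls \eqref{eq:TL} to arbitrary rules.
If $b$ is smooth and $\beta\le\cot t$ at all subspaces within the angle $t$ of $\cX$, then
$\varrho(\cX)\ge t$. By \eqref{eq:exact}, every rule has this property on a fraction at most
$e^{-k(n-k)t^2}$ of all subspaces.
\end{enumerate}
\end{remark}

The remainder of this section proves the two theorems.

\subsection{The upper bound}
We may assume $s\ne0$. We first prove the untruncated bound
\begin{equation}\label{eq:linear}
\bbE\|X-\wtd X\|_{\UI}\le C\|\tau+\chi\|_{\UI}.
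\end{equation}

{\em Reduction to a derivative.}
Appending zero rows to the basis matrices and Gaussian rows to $D$ changes nothing, so let $n\ge2k$.
There is $[X_0,Z]\in\bbO^{n\times2k}$ such that $X_t=X_0\cos t\Theta+Z\sin t\Theta$ spans $\cX$
at $t=0$ and $\wtd\cX$ at $t=1$. Put $G_t=X_t^{\T}D$. Then
$$
\|X-\wtd X\|_{\UI}\le\|\theta\|_{\UI}+\|Q(G_0)-Q(G_1)\|_{\UI}.
$$
As in the Maurey--Pisier interpolation \cite{pisi}, the pair $(G_t,\dot G_t)$ has the same law for all $t$,
namely that of $(G,\Theta H)$ with $G$ and $H$ independent $k\times k$ Gaussian matrices.

The map $Q$ jumps at singular matrices, so we replace it by the smooth map $Q_f$ with
$f(x)=x/\sqrt{x^2+\epsilon^2}$. Integrating over $t$ gives
$$
\bbE\|Q_f(G_0)-Q_f(G_1)\|_{\UI}\le\bbE\|\dot Q_f\|_{\UI},
$$
where $\dot Q_f$ is given by \eqref{eq:DK} with $E=U^{\T}\Theta HV$.
Order the singular values of $G$ as $\lambda_1\le\cdots\le\lambda_k$.
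We may take $U$ Haar distributed, with $U$, $\Lambda$ and $HV$ independent.
Interlacing with a submatrix of $k-j+1$ columns and Lemma~\ref{lm:gauss}(b) give
$\bbP\{\lambda_j\le uj/\sqrt k\}\le(eu)^j$. Hence
$$
R=\max_{j\ge2}\frac j{\sqrt k\,\lambda_j}\qquad\mbox{satisfies}\qquad\bbE R\le C.
$$

The $(1,1)$ entry in \eqref{eq:DK} is $f'(\lambda_1)E_{11}$. On $[0,\infty)$ the function $f'$ is
decreasing and has integral $1$, so $\bbP\{\lambda_1\le u\}\le e\sqrt k\,u$ gives
$\bbE f'(\lambda_1)\le e\sqrt k$. Also $\bbE E_{11}^2=\|\theta\|_{\F}^2/k$.
Since $\tau_1=\|s\|_{\F}$, this entry contributes at most $C\|\tau\|_{\UI}$.
By concavity of $f$, every other entry is bounded by $C\|E\|_{\F}/\lambda_2$, which is integrable.
Letting $\epsilon\to0$, dominated convergence gives
\begin{equation}\label{eq:L}
\bbE\|Q(G_0)-Q(G_1)\|_{\UI}\le C\|\tau\|_{\UI}+\bbE\|L-L^{\T}\|_{\UI},
\end{equation}
where $L_{11}=0$ and $L_{ij}=E_{ij}/(\lambda_i+\lambda_j)$ otherwise.

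{\em Dyadic blocks.}
Partition the indices into the sets $J_l=\{i\le k:2^l\le i<2^{l+1}\}$.
For $d\ge0$, let $L^{(d)}$ keep only the blocks $(J_{l+d},J_l)$ of $L$ with $l+d\ge1$.
Let $E^{(d)}$ keep the same blocks of $E$, each multiplied by $2^{-(l+d)}$.
Let $\Lambda'$ be diagonal with entries $2^{-l}\lambda_i$ for $i\in J_l$. Then
$$
L^{(d)}=\int_0^\infty e^{-u\Lambda'}E^{(d)}e^{-u2^{-d}\Lambda'}\,du.
$$
The first row of $E^{(d)}$ is zero, and $\Lambda'_{ii}\ge1/(R\sqrt k)$ for $i\ge2$.
So $\|L^{(d)}\|_{\UI}\le R\sqrt k\,\|E^{(d)}\|_{\UI}$. By independence and Lemma~\ref{lm:gauss}(c),
$$
\bbE\|L^{(d)}\|_{\UI}\le C\,\bbE\|W^{(d)}\|_{\UI},
$$
where $W^{(d)}$ is formed in the same way from $W=\Gamma\Theta H$, and $\Gamma$ is a further
independent Gaussian matrix.

Put $m=2^l$. The block $(J_{l+d},J_l)$ of $W$ is $\Gamma_1\Theta H_1$, where $\Gamma_1$ has at most
$2^dm$ rows and $H_1$ has at most $m$ columns. Apply Lemma~\ref{lm:gauss}(a) to three matrices:
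the restriction of $\Gamma_1$ to $\cR(\Theta H_1)$, conditionally on $H_1$; the first $m-1$ rows of
$H_1$; and the remaining rows of $\Theta H_1$. Except with probability $3e^{-mu^2/2}$, we obtain
$$
\sigma_j(\Gamma_1\Theta H_1)\le C(1+u)^2\,2^{d/2}m\,(s_j+\tau_m)\qquad(1\le j\le|J_l|).
$$
For $i=m+j-1\in J_l$ we have $s_j=\chi_i$. Also $m\tau_m^2\le ms_m^2+2m\tau_i^2$, so
$\tau_m\le\chi_i+\sqrt2\,\tau_i$. The blocks of $W^{(d)}$ occupy disjoint rows and disjoint columns.
Therefore
$$
\|W^{(d)}\|_{\UI}\le C(1+u)^2\,2^{-d/2}\|\tau+\chi\|_{\UI}
$$
except with probability $3\sum_le^{-2^lu^2/2}$. Integrating the tail gives
$\bbE\|L^{(d)}\|_{\UI}\le C2^{-d/2}\|\tau+\chi\|_{\UI}$.
The blocks above the diagonal satisfy the same bound, because $W^{\T}$ has the law of $W$.
Summing over $d$ in \eqref{eq:L} proves \eqref{eq:linear}.

{\em Truncation.}
Apply \eqref{eq:linear} to the unitarily invariant norm
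$\|B\|_*=\max_r\|B\|_{(r)}/\|\tau+\chi\|_{(r)}$. It gives $\bbE\|X-\wtd X\|_*\le C$.
Since also $\|X-\wtd X\|_2\le2$, Lemma~\ref{lm:hardy} shows that, for all $r$,
\begin{align*}
\|X-\wtd X\|_{(r)}&\le(2+\|X-\wtd X\|_*)\min\{r,\|\tau\|_{(r)}+\|\chi\|_{(r)}\}\\
&\le(2+\|X-\wtd X\|_*)\big(2\|\psi\|_{(r)}+3\|\chi\|_{(r)}\big).
\end{align*}
Applying Fan's theorem and then taking expectations proves Theorem~\ref{thm:main}(a).

\subsection{The lower bound in every unitarily invariant norm}
In this subsection and the next, $n\ge3k$ and $b$ is an arbitrary normalization.
The first lemma is a form of the subadditivity of rotation sensitivity \cite{kiod}.

\begin{lemma}\label{lm:scale}
If $\theta,\theta'\in[0,\pi/2]^k$, $T\ge1$, and $\theta'_j\le T\theta_j$ for all $j$, then
$\Delta_{\UI}(\theta')\le4T\Delta_{\UI}(\theta)$.
\end{lemma}
\begin{proof}
First let $T=1$. Take $k$ mutually orthogonal three-dimensional spaces. In the $j$th, choose unit
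vectors $x_j$ and $x_j'$ at angle $\theta_j'$ from each other, and both at angle $\theta_j$ from a
third unit vector $y_j$. The triangle inequality for the spans of $(x_j)$, $(y_j)$ and $(x_j')$ gives
$\Delta_{\UI}(\theta')\le2\Delta_{\UI}(\theta)$. In general, divide the rotation through the angles
$\theta'$ into $\lceil T\rceil\le2T$ equal steps.
\end{proof}

The next lemma is the main step. We average the basis over a torus of subspaces. The average varies
slowly, yet each of many loops in the torus reverses orientation. We show that this forces the average
to have many small singular values. The projector used to count them is the one from the index map of
$K$-theory \cite{blac}.

\begin{lemma}\label{lm:torus}
There is an absolute integer $K_0\ge1$ such that $\Delta_{(r)}(a)\ge r/32$ whenever
$a\in[0,1]^k$ and $|a|^2\ge K_0r$.
\end{lemma}
\begin{proof}
Fix the seed and $O\in\bbO^{n\times n}$. Let $X(t)$ have columns $\cos t_j\,e_j+\sin t_j\,e_{k+j}$.
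Only the coordinates $t_j$ with $a_j>0$ vary, the others are zero, and $j$ below ranges over the former.
Put $B(t)=O^{\T}b(O\cR(X(t)))$. This is an orthonormal basis matrix of $\cR(X(t))$, and it is
$\pi$-periodic in each $t_j$. Let $\xi_j$ be independent with density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$,
and write $a\xi=(a_j\xi_j)_j$. Define
$$
M(t)=\bbE_\xi B(t+a\xi),\qquad F(t)=M(t)^{\T}X(t),\qquad
A=\begin{bmatrix}0&F\\F^{\T}&0\end{bmatrix}.
$$
These functions are $C^1$, and $F(t+\pi e_j)=F(t)R_j$ with $R_j=I-2e_je_j^{\T}$.

{\em The average varies slowly.}
We have $a_j\partial_jM=\bbE_\xi[\zeta_jB(t+a\xi)]$, where $\zeta_j=-p'(\xi_j)/p(\xi_j)$.
The $\zeta_j$ are independent, with mean $0$ and variance $\pi^2$.
Bessel's inequality gives $\sum_ja_j^2|(\partial_jM)v|^2\le\pi^2|v|^2$, and likewise for $M^{\T}$.
The same bounds hold for $X$ and $X^{\T}$ with $1$ in place of $\pi^2$, since $a_j\le1$. Hence
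\begin{equation}\label{eq:bessel}
\sum_ja_j^2\,|(\partial_jA)z|^2\le25|z|^2\qquad\mbox{for all }z.
\end{equation}

{\em A projector that moves only through small singular values.}
Fix a smooth odd function $\phi$ that equals $\pi/2$ on $[1/2,\infty)$.
For an SVD $F=U\Sigma V^{\T}$, put
$$
Y=\begin{bmatrix}U\sin\phi(\Sigma)\,V^{\T}\\XV\cos\phi(\Sigma)\,V^{\T}\end{bmatrix}\in\bbO^{(k+n)\times k},
\qquad P=YY^{\T}.
$$
The matrix $Y$ is built from blocks of $\sin\phi(A)$ and $\cos\phi(A)$, so it is $C^1$.
It satisfies $Y(t+\pi e_j)=Y(t)R_j$. With $\widehat X=\diag(I_k,X)$ and $J=\diag(I_k,-I_k)$,
$$
P=\diag(I_k,0)+\widehat XS\widehat X^{\T},\qquad S=(\sin\phi\cos\phi)(A)-J(\cos^2\phi)(A).
$$
Let $\nu(t)$ be the number of singular values of $F(t)$ below $1/2$. Let $\Pi$ be the spectral
projector of $A$ for $(-1/2,1/2)$, which has rank $2\nu$. The two scalar functions in $S$ vanish outside
this interval. Thus the symmetric matrix $S$ satisfies $S=\Pi S$ and $\|S\|_2\le2$, and
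the divided difference formula gives $\|\partial_jS\|_{\F}\le C\|(\partial_jA)\Pi\|_{\F}$. It follows that
$$
\|\partial_jP\|_{\F}\le C\|(\partial_jA)\Pi\|_{\F}+4\|(\partial_j\widehat X)\Pi\|_{\F}.
$$
Applying \eqref{eq:bessel} and the bound for $X$ to an orthonormal basis of $\cR(\Pi)$, we get
\begin{equation}\label{eq:P}
\sum_ja_j^2\|\partial_jP\|_{\F}^2\le C\nu.
\end{equation}

Let $h(t)$ be the $r$th smallest singular value of $F(t)$. It is Lipschitz, and $h\ge1/2$ implies $\nu<r$.
For every unit vector $w$, \eqref{eq:bessel} gives $\|\sum_jw_ja_j\partial_jF\|_2\le5$.
By Weyl's inequality, $\sum_ja_j^2(\partial_jh)^2\le25$ almost everywhere. Together with \eqref{eq:P},
this shows that the periodic functions
$g_j=4|\partial_jh|+{\bf 1}_{\{h\ge1/2\}}\|\partial_jP\|_{\F}$ satisfy
\begin{equation}\label{eq:g}
\sum_ja_j^2g_j^2\le Cr\qquad\mbox{almost everywhere}.
\end{equation}

{\em Each loop forces motion.}
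Suppose $h(t)\ge3/4$. We claim that $\int_0^\pi g_j(t+ue_j)\,du\ge1$ for each $j$.
If $h$ falls below $1/2$ on this loop, the first term of $g_j$ suffices.
Otherwise, note that $\det\big(Y(t)^{\T}Y(t+ue_j)\big)$ passes from $1$ to $-1$.
Where it vanishes, $P(t)$ annihilates a unit vector in the range of $P(t+ue_j)$.
So $\|P(t)-P(t+ue_j)\|_{\F}\ge1$, and the second term suffices.

Now let $t$ be uniform on the torus. The claim gives $\bbP\{h\ge3/4\}\le\pi\,\bbE g_j$.
Multiply by $a_j^2$, sum over $j$, and use Cauchy--Schwarz and \eqref{eq:g}:
$$
|a|^2\,\bbP\{h\ge3/4\}\le C|a|\sqrt r.
$$
For $K_0$ large enough, $h<3/4$ therefore holds with probability at least $1/2$.
On that event $(B-M)^{\T}X$ has $r$ singular values at least $1/4$, because $B^{\T}X$ is orthogonal.
Jensen's inequality gives
$$
\bbE_{t,\xi}\|B(t)-B(t+a\xi)\|_{(r)}\ge\bbE_t\|B(t)-M(t)\|_{(r)}\ge r/8.
$$
The two subspaces on the left have canonical angles $a_j|\xi_j|\le a_j$.
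Average over $O$ and the seed, and apply Lemma~\ref{lm:scale} with $T=1$.
\end{proof}

We now prove \eqref{eq:lower}, starting with the Ky Fan norms.
Since $(I-XX^{\T})\wtd X$ has singular values $s$, we always have $\Delta_{(r)}(\theta)\ge\|s\|_{(r)}$.
Put $q=K_0r$ and $\gamma=(\sum_{i>q}s_i^2)^{1/2}$. If $\gamma>0$, let
$$
T=\max\{1,\sqrt q/\gamma\},\qquad a_j=\min\{1,Ts_j\}.
$$
Either $a_1=\cdots=a_q=1$, or $a_i=Ts_i$ for all $i>q$. In both cases $|a|^2\ge q$.
Lemmas~\ref{lm:scale} and~\ref{lm:torus} give
$$
\Delta_{(r)}(\theta)\ge\frac r{128T}\ge c\min\{r,\sqrt r\,\gamma\}.
$$
The resulting bound is trivial if $\gamma=0$. Moreover $r\tau_r\le\sqrt r\,\gamma+\sqrt{K_0}\,rs_r$, so
$r\psi_r\le C\Delta_{(r)}(\theta)$. By Lemma~\ref{lm:hardy}, $\|\psi\|_{(r)}\le C\Delta_{(r)}(\theta)$ for every $r$.

Let $\bar\sigma$ be the vector of expected singular values of $b(O\cX)-b(O\wtd\cX)$.
Then $\|\bar\sigma\|_{(r)}=\Delta_{(r)}(\theta)$. The inequalities of Jensen and Fan give
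$\Delta_{\UI}(\theta)\ge\|\bar\sigma\|_{\UI}\ge c\|\psi\|_{\UI}$. This proves Theorem~\ref{thm:main}(b).

We record the case in which all sines equal $\epsilon$. Then
$\psi_j\ge\min\{1,\epsilon\sqrt{k/j}\}/\sqrt2$ for $j\le\lceil k/2\rceil$, so
\begin{equation}\label{eq:equal}
\Delta_{\UI}(\theta)\ge c\,\|w(\epsilon)\|_{\UI},\qquad w_j(\epsilon):=\min\{1,\epsilon\sqrt{k/j}\}.
\end{equation}

\subsection{The lower bound in the Frobenius norm}
We may assume $k\ge2$. Let $\bar\theta$ have all sines equal to $\epsilon=\delta/\sqrt k$.
By \eqref{eq:equal}, it suffices to prove $\Delta_{\F}(\bar\theta)\le C\Delta_{\F}(\theta)$.

{\em Passage to Gaussian matrices.}
Let $G,G'\in\bbR^{n\times k}$ be independent Gaussian matrices. Put $G_\theta=G\cos\Theta+G'\sin\Theta$ and
$$
\cE(\theta)=\bbE\|b(\cR(G))-b(\cR(G_\theta))\|_{\F}.
$$
By orthogonal invariance, $\cE(\theta)=\bbE\Delta_{\F}(\theta')$, where $\theta'$ is the vector of
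angles between $\cR(G)$ and $\cR(G_\theta)$. Let $G_\perp$ be an orthonormal basis matrix of
$\cR(G)^\perp$. The sines of $\theta'$ are the singular values of
$G_\perp^{\T}G'\sin\Theta\,(G_\theta^{\T}G_\theta)^{-1/2}$. Hence
$$
\frac{\sigma_{\min}(G_\perp^{\T}G')}{\|G_\theta\|_2}\,s_j\le\sin\theta_j'\le
\frac{\|G'\|_2}{\sigma_{\min}(G_\theta)}\,s_j.
$$
Since $n\ge3k$, Lemma~\ref{lm:gauss}(a,b) shows that the left factor exceeds $c$ with probability at least
$1/2$. With Cauchy--Schwarz, it also shows that the right factor has mean at most $C$.
Lemma~\ref{lm:scale} then gives $\cE(\theta)\asymp\Delta_{\F}(\theta)$, and likewise for $\bar\theta$.

For a Gaussian $\Gamma$ of the same size as $Z$ and $Z'$,
$$
\|Z-Z'\|_{\F}=\sqrt{\pi/2}\;\bbE_\Gamma\int_{\bbR}
\big({\bf 1}_{\{\tr\Gamma^{\T}Z>u\}}-{\bf 1}_{\{\tr\Gamma^{\T}Z'>u\}}\big)^2\,du.
$$
It is therefore enough to show that
\begin{equation}\label{eq:dirichlet}
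\bbE\big(f(G)-f(G_{\bar\theta})\big)^2\le7\,\bbE\big(f(G)-f(G_\theta)\big)^2
\end{equation}
for every square integrable scalar $f$ with $f(GO)=f(G)$ for all $O\in\bbO^{k\times k}$.

{\em Hermite expansion.}
Both sides of \eqref{eq:dirichlet} split over the total Hermite degree, and each component of $f$ has the
same invariance. So let $f$ have norm $1$ and pure degree $m\ge1$. Decompose $f$ by its degrees
$(d_1,\ldots,d_k)$ in the columns of $G$. The squared norms of the pieces form an exchangeable probability
distribution with $\sum_jd_j=m$, and we write $\langle\cdot\rangle$ for averages under it. Then
$$
\bbE\big(f(G)-f(G_\theta)\big)^2=2\Big\langle1-\prod_j(\cos\theta_j)^{d_j}\Big\rangle,\qquad
\langle d_1\rangle=\frac mk,\qquad\langle d_1d_2\rangle\le\frac{m^2}{k^2}.
$$

Rotation invariance prevents the degree from concentrating in a few columns. To see this, let
$E_{\alpha\beta}=\sum_i\partial_{i\alpha}^*\partial_{i\beta}$, where $\partial_{i\alpha}=\partial/\partial G_{i\alpha}$
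and adjoints are taken for the Gaussian measure. The operator $E_{\alpha\alpha}$ multiplies by $d_\alpha$.
The operators $E_{12}$, $E_{21}=E_{12}^*$ and $E_{11}-E_{22}$ form a representation of $\mathfrak{sl}_2$.
Where $d_1+d_2=p$, its highest weights are at most $p$, so its Casimir operator satisfies
$$
(E_{11}-E_{22})^2+(E_{12}+E_{21})^2+(E_{12}-E_{21})^*(E_{12}-E_{21})\preceq p(p+2).
$$
Rotating the first two columns of $G$ through $\pi/4$ fixes $f$ and conjugates $E_{11}-E_{22}$ to
$\pm(E_{12}+E_{21})$. Hence $2\langle(d_1-d_2)^2\rangle\le\langle(d_1+d_2)(d_1+d_2+2)\rangle$, that is,
$$
\langle d_1^2\rangle\le3\langle d_1d_2\rangle+2\langle d_1\rangle.
$$

Put $y=\sum_jd_js_j^2$ and $\mu=\langle y\rangle=m\epsilon^2$. Since $\sum_js_j^4\le\min\{\delta^2,\delta^4\}$,
$$
\langle y^2\rangle=\big(\langle d_1^2\rangle-\langle d_1d_2\rangle\big)\sum_js_j^4+\langle d_1d_2\rangle\delta^4
\le2\mu+3\mu^2.
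$$
Also $1-\prod_j(\cos\theta_j)^{d_j}\ge1-e^{-y/2}\ge y/(2+y)$. By Cauchy--Schwarz,
$$
\Big\langle\frac y{2+y}\Big\rangle\ge\frac{\mu^2}{\langle y(2+y)\rangle}\ge\frac\mu{4+3\mu}
\ge\frac17\min\{1,\mu\}\ge\frac17\big(1-(1-\epsilon^2)^{m/2}\big).
$$
This proves \eqref{eq:dirichlet}, and with it Theorem~\ref{thm:main}(c).

\subsection{Exact optimality over the complex field}
A smooth choice of basis makes the symplectic form of the Grassmann manifold exact, and so defines a
flow that expands volume. Such Liouville flows are standard in symplectic geometry; see \cite{bira} for
complements of divisors. Here the margin determines how long the flow must exist.

Put $N=k(n-k)$. The form $\omega(H_1,H_2)=\im\tr(H_1^*H_2)$ is the invariant symplectic form, and
$\omega^N$ is a multiple of the uniform measure. On $\Omega$, define the one-form
$\alpha=\im\tr(X^*dX)$, so that $\alpha(H)=\im\tr K(H)$. The trace of a product of two skew-Hermitian
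matrices is real. Therefore
$$
d\alpha(H_1,H_2)=2\im\tr(\dot X_1^*\dot X_2)=2\omega(H_1,H_2).
$$
Let $V$ be the vector field on $\Omega$ with $\omega(V,\cdot)=\alpha$. By Cartan's formula, its flow
for time $u$ multiplies $\omega$ by $e^{2u}$, and hence multiplies volume by $e^{2Nu}$.
We have $|\alpha(H)|\le\beta\|H\|_{\tr}$. Duality of the trace and spectral norms, and then
\eqref{eq:margin} with $\cY=\cX$, give
$$
\|V\|_2\le\beta\le\cot\varrho.
$$

The largest canonical angle is a metric \cite{qizl}, and a curve has speed $\|H\|_2$ in this metric.
By \eqref{eq:margin}, $\varrho$ is $1$-Lipschitz for it and vanishes outside $\Omega$.
Along a trajectory of $V$ we thus have $|\dot\varrho|\le\cot\varrho$ almost everywhere, so
$$
\cos\varrho(u)\le e^u\cos\varrho(0).
$$
Fix $u<-\log\cos t$. Trajectories that start in $\{\varrho\ge t\}$ remain in a compact subset of
$\Omega$ up to time $u$, so the flow exists and is injective on this set.
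Its image has measure at most $1$, which gives $e^{2Nu}\,\bbP\{\varrho\ge t\}\le1$.
Letting $u\to-\log\cos t$ proves \eqref{eq:exact}.

Now consider the rule $X^*D\succeq0$ with $D^*D=I_k$, and put $\vartheta(\cX)=\theta_1(\cX,\cR(D))$.
Where $\vartheta<\pi/2$, the rule is smooth and $S=X^*D$ has smallest eigenvalue $\cos\vartheta$.
Differentiating $X^*D=D^*X$ gives
$$
SK+KS=H^*D-D^*H,\qquad\|D^*H\|_{\tr}\le\sin\vartheta\,\|H\|_{\tr}.
$$
Since $K=\int_0^\infty e^{-uS}(H^*D-D^*H)e^{-uS}du$, we get $\beta\le\tan\vartheta$.
The triangle inequality in \eqref{eq:margin} then gives $\varrho\ge\pi/2-\vartheta$ everywhere.

Let $\ell=\min\{k,n-k\}$. The squared sines $x_1,\ldots,x_\ell$ of the nontrivial angles between $\cX$ and $\cR(D)$
have the Jacobi density, proportional to $\prod_ix_i^{n-2\ell}\prod_{i<j}(x_i-x_j)^2$ on $[0,1]^\ell$
\cite[Chapter 3]{forr}. This polynomial is homogeneous of degree $N-\ell$, so
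$$
\bbP\{\pi/2-\vartheta\ge t\}=\bbP\{\max_ix_i\le\cos^2t\}=(\cos t)^{2N}.
$$
Thus equality holds in \eqref{eq:exact} for all $t$. The continuous functions $\varrho\ge\pi/2-\vartheta$
have the same distribution, so they coincide, and $\sin\varrho=\cos\vartheta=\sigma_k(X^*D)$.
This proves Theorem~\ref{thm:exact}.

\section{Examples}\label{sec:ex}
We now evaluate Theorem~\ref{thm:main} for particular norms and angles.
All expectations in the following statement are over the seed, for fixed pairs of subspaces.

\begin{corollary}\label{cor}
Let $n\ge3k$. Each order below is the least possible over all normalizations, up to absolute constants,
and each is attained by \eqref{eq:rule} with a Gaussian $D$.
\begin{enumerate}[{\rm(a)}]
\item For every unitarily invariant norm and $0<\epsilon\le1$, the supremum of $\bbE\|X-\wtd X\|_{\UI}$
over pairs at gap at most $\epsilon$ has order
$$
\big\|\diag\big(\min\{1,\epsilon\sqrt{k/j}\}\big)_{j=1}^k\big\|_{\UI}.
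$$
\item For every vector of canonical angles, with $\delta=\|\sin\Theta\|_{\F}$, the suprema of
$\bbE\|X-\wtd X\|_2$ and $\bbE\|X-\wtd X\|_{\F}$ over pairs with these angles have orders
$$
\min\{1,\delta\}\qquad\mbox{and}\qquad\delta\,\Big(\log\frac{ek}{\max\{1,\delta^2\}}\Big)^{1/2}.
$$
\item The least $\eta$ such that $\bbE\|X-\wtd X\|\le\eta\|\sin\Theta\|$ for all pairs has order
$$
\begin{cases}
(\log ek)^{1/p}&\mbox{for }\|\cdot\|_{S_p},\ 1\le p\le2,\\[.4em]
\eta_p:=\big(\frac1k\sum_{j=1}^k(k/j)^{p/2}\big)^{1/p}&\mbox{for }\|\cdot\|_{S_p},\ 2\le p\le\infty
\ \ (\eta_\infty=\sqrt k),\\[.4em]
\sqrt{k/r}+\log ek&\mbox{for }\|\cdot\|_{(r)},\ 1\le r\le k.
\end{cases}
$$
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $s_1\le\epsilon$, then $\psi_j\le w_j(\epsilon)$ and $\chi_j\le w_j(\epsilon)$.
Combine \eqref{eq:upper} and \eqref{eq:equal}.

(b) For the spectral norm, $\|\chi\|_2=s_1\le\psi_1=\min\{1,\delta\}$, so \eqref{eq:upper} and
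\eqref{eq:lower} agree. For the Frobenius norm, $\psi_j^2\le\min\{1,\delta^2/j\}$ and
$$
\|\chi\|_{\F}^2\le\sum_{2^l\le k}\min\{2^l,\delta^2\}\le2\sum_{j=1}^k\min\{1,\delta^2/j\}
\asymp\delta^2\log\frac{ek}{\max\{1,\delta^2\}}.
$$
So \eqref{eq:upper} and \eqref{eq:lowerF} agree.

(c) We begin with the upper bounds. For every finite $p$, $\|\chi\|_{S_p}^p\le\log_2(2k)\|s\|_{S_p}^p$.
For $p\le2$, grouping the terms of $\tau_j$ dyadically gives $\tau_j^p\le\sum_l2^ls_{2^lj}^p$,
where $2^lj\le k$. Summing over $j$ gives $\|\tau\|_{S_p}^p\le\log_2(2k)\|s\|_{S_p}^p$.
For $p\ge2$, the bound $\tau_j\le\|s\|_{\F}/\sqrt j$ and H\"older's inequality give
$\|\tau\|_{S_p}\le\eta_p\|s\|_{S_p}$, while $\eta_p^p\ge\sum_j1/j\ge c\log_2(2k)$.
The case $p=\infty$ follows from (b). For Ky Fan norms, use Lemma~\ref{lm:hardy},
\eqref{eq:compare}, and $r\tau_r\le\sqrt{k/r}\,\|s\|_{(r)}$.

For the lower bounds, \eqref{eq:equal} with $\epsilon=k^{-1/2}$ gives $c\eta_p$ and $c\sqrt{k/r}$.
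To obtain the logarithms, take $s=(1,0,\ldots,0)$ and write $Z=b(O\cX)-b(O\wtd\cX)$.
Then $\|Z\|_2\le2$, and \eqref{eq:lowerF} gives $\bbE\|Z\|_{\F}\ge c\sqrt{\log ek}$.
For $p\le2$ we have $\|Z\|_{S_p}\ge\frac12\|Z\|_{\F}^{2/p}$, and Jensen's inequality finishes this case.
For Ky Fan norms with $r\le\sqrt{k\log ek}$, we already have $\sqrt{k/r}\ge c\log ek$.
For larger $r$, take expectations in
$$
\|Z\|_{\F}\le\big(2\|Z\|_{(r)}\big)^{1/2}+\frac{\sqrt k}r\,\|Z\|_{(r)}
$$
to get $\bbE\|Z\|_{(r)}\ge c\log ek$.
\end{proof}

For instance, suppose a single basis vector is turned out of the subspace through an angle $\theta_1$.
Averaged over the position of the pair, every normalization with $n\ge3k$ moves the basis by at least
$c\,\theta_1\sqrt{\log ek}$ in the Frobenius norm. Two bases chosen for that pair alone can be within $\theta_1$.

\section{Concluding remarks}
The condition $X^{\T}D\succeq0$ arose from the form of certain objective functions, but it is also an
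optimal way to select a basis. With a Gaussian decider and $n\ge3k$, no rule improves on it by more than an
absolute factor in any of the senses of Corollary~\ref{cor}. Over $\bbC$, with an orthonormal decider,
no rule has a better distribution of the margin.

Some cases remain open. We have not shown that the term $\|\chi\|_{\UI}$ in \eqref{eq:upper} is necessary
for every norm at every vector of angles. In that generality our upper and lower bounds may differ by a
factor of order $\log ek$. The real lower bounds assume $n\ge3k$, and rank-deficient deciders are not treated.
Finally, the proof of Theorem~\ref{thm:exact} uses the symplectic form, and we do not know an exact
counterpart over $\bbR$.

\end{document}
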